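\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\Pone}{\mathcal{P}_1}
\newcommand{\Ptwo}{\mathcal{P}_2}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\nt}[1]{\mathsf{#1}}
\newcommand{\pop}{\mathsf{pop}}
\newcommand{\cpy}{\mathsf{copy}}

\title{Regularity and Finite-Memory Determinacy Are Undecidable\\ for Deterministic Higher-Order Pushdown Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bouyer, Randour and Vandenhove proved that a winning condition is $\omega$-regular exactly when one finite chromatic memory lets both players play optimally on all game graphs.
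We ask whether this property can be decided for conditions given by deterministic higher-order pushdown automata, a class for which games on finite graphs can be solved.
It cannot, already for B\"uchi automata of order two that recognize prefix-independent conditions.
We then turn to the classical regularity problem on finite words, which Stearns proved decidable at order one, and show that it is undecidable at order three.
In particular, no algorithm tells whether a safe recursion scheme of order three generates a regular tree.
At order four, a one-letter alphabet is enough: it is undecidable whether the infinite word generated by a safe scheme is ultimately periodic.
One order below each of the last two results, we obtain lower bounds but do not settle decidability.
The Skolem problem reduces to both of these cases, and regularity on finite words at order two has no primitive recursive algorithm.
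\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Games on graphs and memory.}
In a game on a graph, two players move a token forever along colored edges.
The first player wants the resulting sequence of colors to belong to a given set, the \emph{winning condition}.
In reactive synthesis, this set is a specification and a winning strategy is a controller.
One hopes for controllers that use finitely many states of memory.

\paragraph{$\omega$-regular languages.}
Finite memory suffices for $\omega$-regular conditions~\cite{BL69,Zie98}.
Bouyer, Randour and Vandenhove~\cite{BRV23} established a converse: if one finite automaton reading the colors provides enough memory to both players on all graphs, then the condition is $\omega$-regular.
They used their characterization to find the $\omega$-regular members of a family of discounted-sum conditions.
It is natural to ask for an algorithm that does this for any specification in a rich class.
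By their theorem, such an algorithm is the same thing as a \emph{regularity test} for the class.

\paragraph{Higher-order pushdown automata.}
A pushdown automaton of order $n$ uses stacks of stacks, nested to depth $n$~\cite{Mas76}.
The deterministic ones describe the same trees as safe recursion schemes of order $n$, a standard model of functional programs~\cite{KNU02}.
Their configuration graphs have decidable monadic second-order theories~\cite{CW03}, and parity games on these graphs can be solved~\cite{Cac03}.
One can therefore solve games on finite graphs whose condition is given by such an automaton.
One can also decide whether the automaton is equivalent to a \emph{given} finite automaton.

\paragraph{The regularity problem.}
The regularity problem asks whether it is equivalent to \emph{some} finite automaton.
For deterministic automata of order one on finite words, Stearns~\cite{Ste67} gave an algorithm, and Valiant~\cite{Val75} bounded the size of the finite automaton by a double exponential.
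For a scheme generating one infinite word, regularity means ultimate periodicity.
The infinite words of order two are the morphic words~\cite{BC10}, whose ultimate periodicity was shown decidable by Durand~\cite{Dur13} and Mitrofanov~\cite{Mit11}.
To our knowledge, it was not known whether these results extend to all orders.

For nondeterministic pushdown automata, regularity is undecidable~\cite{BPS61}, by a reduction that produces either the set of all words or a non-regular language.
No reduction of this kind is possible in our setting, since comparison with a given finite automaton is decidable.
A reduction has to produce regular languages whose minimal automata outgrow every computable bound.

\paragraph{Contributions.}
We give such reductions.
Regularity is undecidable for deterministic higher-order pushdown automata at order two on infinite words, at order three on finite words, and at order four on finite words over one letter (Theorem~\ref{thm:regularity}).
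Chromatic-finite-memory determinacy is undecidable as a result (Theorem~\ref{thm:games}).
The table shows our results in bold.

\begin{center}
\small
\begin{tabular}{l|c|c|c}
 & order 2 & order 3 & order $\ge 4$\\ \hline
Infinite words, B\"uchi acceptance & \textbf{undecidable} & \textbf{undecidable} & \textbf{undecidable}\\ \hline
Finite words; trees of safe schemes & \textbf{Skolem-hard, not} & \textbf{undecidable} & \textbf{undecidable}\\
 & \textbf{primitive recursive} & & \\ \hline
One letter; words of safe schemes & morphic: decidable & \textbf{Skolem-hard} & \textbf{undecidable}
\end{tabular}
\end{center}

All our constructions perform an infinite series of tests, without the automaton ever learning an outcome.
A single successful test makes all later tests invisible in the language, which is then regular.
If no test succeeds, every test leaves a trace and the language is not regular.

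\paragraph{Related works.}
The closest result we know is due to Broadbent and G\"oller~\cite{BG12}.
They proved it undecidable whether an order-two pushdown automaton, even a deterministic one, has \emph{some reachable configuration} that is bisimilar to a system of lower order.
There, the search for a witness can be left to the quantifier over configurations.
Regularity offers no such quantifier: one witness has to make all reachable configurations fall into finitely many classes.
Jan\v{c}ar~\cite{Jan20} proved that finiteness up to bisimilarity is decidable at order one, and noted that its status at order two was unclear.

The regularity problem on infinite words was raised, for order one, by Cohen and Gold~\cite{CG78}.
L\"oding and Repke~\cite{LR12} solved it for weak acceptance.
They also showed that the existence of a finite-state winning strategy in a \emph{given} pushdown game is undecidable.
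We do not study order one here.
B\"ohm et al.~\cite{BGHH17} proved equivalence undecidable for deterministic B\"uchi one-counter automata, which already shows that B\"uchi acceptance can make deterministic models harder to analyze.
For a condition given by a deterministic finite parity automaton, the exact memory requirements are computable~\cite{CO25}.

We use two classical devices.
In Section~\ref{sec:buchi}, the correctness of a computation is split between two languages, as in~\cite{Har67}.
In Section~\ref{sec:schemes}, we pass from trees to words by replacing a binary symbol with concatenation, which costs one order, as in~\cite{Dam82}.

\paragraph{Structure.}
Section~\ref{sec:prelim} recalls the models.
Section~\ref{sec:results} states the reductions and derives the undecidability results from them.
The reductions are proved correct in Sections~\ref{sec:buchi} and~\ref{sec:schemes}.
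Section~\ref{sec:applications} applies the method to the two intermediate cases.

\section{Preliminaries}\label{sec:prelim}
All alphabets are finite.
The \emph{residuals} of a language $L$ of finite or infinite words are the sets $u^{-1}L=\{w\mid uw\in L\}$, for $u$ a finite word.
A language of infinite words is \emph{prefix-independent} if it is its own only residual.

\paragraph{Games and memory.}
An \emph{arena} is a possibly infinite directed graph without dead ends, whose edges carry colors from an alphabet $C$ and whose vertices are shared between players $\Pone$ and $\Ptwo$.
It is a \emph{one-player} arena if $\Pone$ owns every vertex.
Given a condition $W\subseteq C^\omega$, player $\Pone$ wins an infinite path if its sequence of colors is in $W$, and $\Ptwo$ wins otherwise.
A strategy is \emph{optimal} if it wins from every vertex from which its player has a winning strategy.

A \emph{memory structure} is a deterministic finite automaton that reads the edges of the play.
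A strategy based on it chooses an edge as a function of the current vertex and memory state.
The structure is \emph{chromatic} if it reads only colors.
A condition is \emph{chromatic-finite-memory determined} if its games are determined and a single chromatic structure supports optimal strategies for both players in all arenas.

Let $\mathcal M$ be a chromatic structure.
Condition $W$ is \emph{$\mathcal M$-cycle-consistent} if the following holds, both for $L=W$ and for $L=C^\omega\setminus W$.
Whenever non-empty words $v_1,v_2,\ldots$ label cycles on the state of $\mathcal M$ reached by a word $u$, and $uv_i^\omega\in L$ for all $i$, then $uv_1v_2\cdots\in L$.

\begin{fact}[{\cite[Section~3]{BRV23}}]\label{fact:brv}
For $W\subseteq C^\omega$, the following are equivalent: $W$ is $\omega$-regular; $W$ is chromatic-finite-memory determined; $W$ has finitely many residuals and is $\mathcal M$-cycle-consistent for some $\mathcal M$.
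\end{fact}

\paragraph{Higher-order pushdown automata.}
A $1$-stack is a word over a stack alphabet that starts with a bottom symbol $\bot$.
An $(n+1)$-stack is a non-empty sequence of $n$-stacks.
Tops are written on the right.
On an $n$-stack, one may push a symbol on the top $1$-stack or remove its top symbol ($\pop_1$).
For $2\le k\le n$, one may also duplicate the top $(k-1)$-stack ($\cpy_k$) or remove it ($\pop_k$).

An \emph{$n$-DPDA} has a finite control and an $n$-stack, which initially contains only $\bot$.
Its state and top symbol determine either one silent transition or one transition for each input letter.
A transition changes the state and performs at most one stack operation.
A finite word is accepted if the automaton can be in an accepting state after reading it.
A \emph{B\"uchi} $n$-DPDA accepts an infinite word if its run reads the whole word and visits accepting states infinitely often.

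\paragraph{Recursion schemes.}
Types are built from a ground type $o$ with $\to$.
The type $o$ has order $0$.
The order of $\tau_1\to\cdots\to\tau_l\to o$ is one more than the largest order of a $\tau_i$.
All our types are \emph{homogeneous}: at every level, argument types are listed by non-increasing order.

A \emph{scheme} has finitely many typed \emph{terminals} and \emph{nonterminals}.
A terminal of arity $k$ takes $k$ arguments of type $o$.
Each nonterminal $\nt F$ has one rule $\nt F\,z_1\cdots z_l\to s$, where $s$ is a term of type $o$ built by application from terminals, nonterminals and the parameters $z_i$.
Rewriting a start symbol $\nt S$ of type $o$ produces, in the limit, a tree labeled by terminals.
Rewriting is confluent, so we may evaluate subterms in any convenient order.

The \emph{order} of a scheme is the largest order of a nonterminal.
The scheme is \emph{safe} if, in its right-hand sides, every subterm of order $k\ge1$ that occurs as an argument contains only parameters of order at least $k$.
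A tree is \emph{regular} if it has finitely many distinct subtrees.
An infinite tree over unary terminals is an infinite word, and it is regular if and only if this word is ultimately periodic.

\begin{fact}[\cite{KNU02}]\label{fact:knu}
From a safe scheme of order $n$ generating a tree $t$, one can construct, by a primitive recursive procedure, an $n$-DPDA that reads the address of a node of $t$ and then reaches a state indicating the label of this node.
\end{fact}

The next fact follows from the decidability of monadic second-order logic on the trees of safe schemes and on the configuration graphs of higher-order pushdown automata.

\begin{fact}[\cite{KNU02,CW03}]\label{fact:mso}
It is decidable whether a safe scheme generates a given regular tree, whether an $n$-DPDA is equivalent to a given finite automaton, and whether a B\"uchi $n$-DPDA is equivalent to a given deterministic finite parity automaton.
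\end{fact}

\paragraph{Two undecidable problems.}
A \emph{FRACTRAN program} consists of positive rationals $r_1,\ldots,r_l$ and an integer $x_0\ge1$.
Starting from $x_0$, a step multiplies the current number by the first $r_i$ for which the product is an integer.
The program halts when there is no such $r_i$.
An instance of \emph{Post's problem} consists of two morphisms $f,g$ from $I^*$ to the words over a two-letter alphabet.
A \emph{solution} is a non-empty $w\in I^*$ with $f(w)=g(w)$.
Halting of FRACTRAN programs~\cite{Con87} and existence of a solution~\cite{Pos46} are both $\Sigma^0_1$-complete, that is, complete among recursively enumerable problems.

\section{Reductions and undecidability}\label{sec:results}

\paragraph{Main results.}
The technical content of the paper lies in the following two theorems, proved in Sections~\ref{sec:buchi} and~\ref{sec:schemes}.

\begin{theorem}\label{thm:buchi}
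From a FRACTRAN program, one can compute a B\"uchi $2$-DPDA over four colors, recognizing a prefix-independent condition $W$, with the following properties.
\begin{enumerate}
\item If the program halts, then $W$ is $\omega$-regular.
\item If the program runs for at least $n\ge1$ steps, then there is a finite one-player arena with a vertex from which $\Pone$ wins, but not with a memory structure (chromatic or not) of at most $n$ states.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:schemes}
From an instance of Post's problem, one can compute
\begin{enumerate}
\item a safe scheme of order $3$ generating a labeling of the full infinite binary tree by $\{a,b\}$, and
\item a safe scheme of order $4$ generating an infinite word over $\{a,b\}$,
\end{enumerate}
such that each of the two generated objects is regular if and only if the instance has a solution.
\end{theorem}

We derive one consequence for languages and one for games.

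\begin{theorem}[Regularity]\label{thm:regularity}
The following problems are $\Sigma^0_1$-complete, and hence undecidable.
\begin{enumerate}
\item Does a given B\"uchi $2$-DPDA recognize an $\omega$-regular language?
\item Does a given $3$-DPDA over two letters recognize a regular language of finite words? Does a given safe scheme of order $3$ generate a regular tree?
\item Does a given $4$-DPDA over one letter recognize a regular language of finite words? Does a given safe scheme of order $4$ generate an ultimately periodic infinite word?
\end{enumerate}
For none of them does a computable function of the input size bound, on all positive instances, the size of the smallest equivalent finite automaton (for schemes, the number of distinct subtrees).
\end{theorem}
\begin{proof}
By Fact~\ref{fact:mso}, each problem is semi-decided by trying all finite automata or all regular trees.
A computable size bound would turn this search into a decision procedure.
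It thus suffices to prove hardness.

Let $W$ be given by Theorem~\ref{thm:buchi}.
If the program halts, $W$ is $\omega$-regular.
Otherwise, no memory structure is large enough for all arenas, so $W$ is not $\omega$-regular by Fact~\ref{fact:brv}.

The claims about schemes are Theorem~\ref{thm:schemes}.
Let $t$ be one of the two generated objects, seen as a labeling of $\{1,\ldots,k\}^*$ with $k=2$ or $k=1$.
By Fact~\ref{fact:knu}, the set of addresses labeled $a$ is recognized by an automaton of the same order as the scheme.
Its residuals correspond bijectively to the distinct subtrees of $t$.
It is therefore regular if and only if $t$ is.
\end{proof}

\begin{theorem}[Finite-memory determinacy]\label{thm:games}
Chromatic-finite-memory determinacy is undecidable
\begin{enumerate}
\item for prefix-independent conditions given by B\"uchi $2$-DPDAs, and
\item for topologically closed conditions given by B\"uchi $3$-DPDAs.
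\end{enumerate}
For closed conditions given by B\"uchi $4$-DPDAs, it is undecidable whether $\Pone$ has a finite-memory winning strategy in the fixed one-player arena with one vertex and two loops, colored $a$ and $b$.
\end{theorem}
\begin{proof}
The first item follows from Theorem~\ref{thm:buchi} and Fact~\ref{fact:brv}.

Let $t$ be the binary tree of Theorem~\ref{thm:schemes}.
Write each infinite branch of $t$ as a sequence of pairs (label, direction), and let $W_t$ be the set of these sequences.
This set is closed, and Fact~\ref{fact:knu} yields a B\"uchi $3$-DPDA for it.
Its non-empty residuals correspond bijectively to the distinct subtrees of $t$.
A closed set is $\omega$-regular exactly when it has finitely many residuals, so Fact~\ref{fact:brv} gives the second item.

Finally, let $t$ be the word of Theorem~\ref{thm:schemes} and take $W=\{t\}$.
In the arena with two loops, finite-memory strategies produce exactly the ultimately periodic words.
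\end{proof}

\paragraph{Prefixes and cycles.}
Fact~\ref{fact:brv} splits $\omega$-regularity into a property of prefixes and a property of cycles.
Each one is undecidable by itself.
In the first item of Theorem~\ref{thm:games} there is a single residual, so the undecidable question is whether the condition is $\mathcal M$-cycle-consistent for some $\mathcal M$.
In the second item, it is whether there are finitely many residuals.

\paragraph{Other notions of finite memory.}
Theorem~\ref{thm:buchi} gives undecidability for every property that holds for all $\omega$-regular conditions and implies a uniform bound on the memory of $\Pone$ in finite one-player arenas.
One example is arena-independent finite-memory determinacy on finite arenas~\cite{BLORV22}.
Another is the existence of a uniform bound on non-chromatic memory, for $\Pone$ alone or for both players.

\section{From halting to $\omega$-regularity at order two}\label{sec:buchi}
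We fix a FRACTRAN program and prove Theorem~\ref{thm:buchi}.

\paragraph{Proof ideas.}
Our condition asks, for every $m\ge1$, that infinitely many blocks of the input belong to a regular language $K_m$.
A B\"uchi automaton can attend to these requests in turn, so it never has to test two of them on the same block.
A request is redundant when its language contains another one.
If the program halts, all but finitely many requests will be redundant.
Otherwise, none will be.

\paragraph{The winning condition.}
Let $p$ be a prime that divides no denominator of $r_1,\ldots,r_l$.
For an integer $x\ge1$, let $\theta(x)=p\,r_i\,x$, where $i$ is least such that $r_ix$ is an integer.
If there is no such $i$, let $\theta(x)=x$.
Factors $p$ do not affect which $r_i$ is chosen.
Hence, if the program runs for at least $n$ steps, then $\theta^n(x_0)$ is $p^n$ times its current number.
If it halts, the sequence $(\theta^n(x_0))_{n}$ is eventually constant.
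We call this sequence the \emph{orbit}.
Note that the ratio $\theta(x)/x$ depends only on $x$ modulo the product $N$ of the denominators.

For $m\ge1$, define the regular languages
\begin{align*}
X_m&=\{a^xb^{m-x}\mid 1\le x<m\}^*\;a^ma^*,\\
Y_m&=a^{x_0}\,\{b^{m-x}a^{\theta(x)}\mid 1\le x<m\}^*,\\
K_m&=c^mX_m\;\cup\bigcup_{1\le j<m}c^j\bigl(\{a,b\}^*\setminus Y_j\bigr).
\end{align*}

\begin{definition}
Let $C=\{a,b,c,\#\}$.
Condition $W$ consists of the words $u_0\#u_1\#u_2\#\cdots$, with \emph{blocks} $u_i\in\{a,b,c\}^*$, such that for every $m\ge1$, infinitely many $i$ satisfy $u_i\in K_m$.
\end{definition}

Adding or removing a finite prefix affects finitely many blocks, so $W$ is prefix-independent.

\begin{lemma}\label{lem:orbit}
For $m\ge1$, we have $X_m\cap Y_m\neq\emptyset$ if and only if the orbit contains a value at least $m$.
\end{lemma}
\begin{proof}
A word of $X_m$ or $Y_m$ can be written uniquely as $a^{z_0}b^{y_0}\cdots a^{z_{h-1}}b^{y_{h-1}}a^{z_h}$, with $h\ge0$ and positive exponents.
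Such a word is in $X_m$ if and only if $z_i+y_i=m$ for all $i<h$, and $z_h\ge m$.
It is in $Y_m$ if and only if $z_0=x_0$ and, for all $i<h$, we have $y_i<m$ and $z_{i+1}=\theta(m-y_i)$.
If it is in both, then $z_i=\theta^i(x_0)$ for all $i\le h$, and $z_h\ge m$.
Conversely, let $h$ be least with $\theta^h(x_0)\ge m$.
The exponents $z_i=\theta^i(x_0)$ and $y_i=m-z_i$ give a word of both languages.
\end{proof}

\begin{lemma}\label{lem:halts}
If the program halts, then $W$ is $\omega$-regular.
\end{lemma}
\begin{proof}
Let $h$ be larger than every value of the orbit.
By Lemma~\ref{lem:orbit}, $X_h\subseteq\{a,b\}^*\setminus Y_h$.
It follows that $K_h\subseteq K_m$ for all $m>h$.
Thus $W$ is the intersection, over $m\le h$, of the conditions ``infinitely many blocks are in $K_m$''.
Each of these is $\omega$-regular because $K_m$ is regular.
\end{proof}

\begin{lemma}\label{lem:memory}
If the program runs for at least $n\ge1$ steps, then in some finite one-player arena, $\Pone$ wins from a vertex but needs more than $n$ memory states to do so.
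\end{lemma}
\begin{proof}
The orbit contains a value at least $p^n\ge n$.
For $1\le m\le n$, Lemma~\ref{lem:orbit} gives a word $w_m\in X_m\cap Y_m$.
The block $c^mw_m$ is in $K_m$.
It is not in $K_i$ for $i<m$, since it has too many letters $c$.
It is not in $K_i$ for $i>m$, since $w_m\in Y_m$.
The empty word is in neither $X_n$ nor $Y_n$, so the block $c^n$ is in $K_i$ exactly when $i>n$.

Take a central vertex with $n+1$ otherwise disjoint cycles through it, labeled
\[c^1w_1\#,\quad\ldots,\quad c^nw_n\#,\quad c^n\#.\]
A play from the center is winning if and only if it takes each cycle infinitely often.
A strategy with at most $n$ memory states makes at most $n$ different choices at the center, and so it loses.
\end{proof}

\paragraph{The automaton.}
The stack symbols are $\bot$, $1$ and a marker $*$.
We write $[j]$ for the $1$-stack $\bot1^j$, and $[j*]$ for $\bot1^j*$.
The automaton keeps the next input letter in its control state, so it can detect the end of a run of equal letters.

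\begin{lemma}\label{lem:subroutines}
There are deterministic order-two subroutines that, started with $[j]$ on top for any $j\ge1$, read the input up to the next $\#$ and decide whether the word read is in $X_j$, respectively in $Y_j$.
They modify only $1$-stacks that they create.
\end{lemma}
\begin{proof}
The finite control checks that the word is in $(a^+b^+)^*a^+$.
We then check the conditions on exponents listed in the proof of Lemma~\ref{lem:orbit}.
After a failed check, the subroutine just waits for $\#$.

For $X_j$, consider each factor $a^{z_i}b^{y_i}$ and the last factor $a^{z_h}$.
Copy $[j]$, and remove one symbol $1$ for each letter of the factor, as long as possible.
This compares the length of the factor with $j$.
Then discard the copy.

For $Y_j$, the control checks that $z_0=x_0$.
For each factor $b^{y_i}a^{z_{i+1}}$, copy $[j]$, remove one symbol $1$ per letter $b$, and check that a symbol $1$ remains.
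The top is now $[x]$ with $x=j-y_i$.
Compute $x$ modulo $N$ by silently emptying and discarding a further copy.
This determines the ratio $\theta(x)/x=d/e$ in lowest terms, and $e$ divides $x$.
Now repeatedly remove $e$ symbols and read $d$ letters $a$.
We have $z_{i+1}=\theta(x)$ exactly when the symbols $1$ and the letters $a$ run out together, at the end of a repetition.
Then discard the copy.
\end{proof}

\begin{lemma}\label{lem:automaton}
One can compute a B\"uchi $2$-DPDA recognizing $W$.
\end{lemma}
\begin{proof}
We first test one block for membership in $K_m$, starting and ending with the $2$-stack $[n][m]$.
Push the marker, and repeat ``$\cpy_2$, then $\pop_1$'' until $\bot$ is on top.
This gives
\[[n]\,[m*]\,[m]\,[m-1]\cdots[1]\,[0].\]
Let $c^j$ be the longest prefix of the block in $c^*$.
Perform one $\pop_2$ for each of these letters.
If the marker appears, then $j>m$, and the block is rejected.
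It is also rejected if $j=0$.
Otherwise $[j]$ is now on top.

Perform one more $\pop_2$.
This exposes $[m*]$ if $j=m$, and $[j+1]$ if $j<m$, so the control learns which case holds.
In both cases, ``$\cpy_2$, then $\pop_1$'' restores $[j]$.
By Lemma~\ref{lem:subroutines}, we can now test that the rest of the block is in $X_j$ if $j=m$, and in $\{a,b\}^*\setminus Y_j$ if $j<m$.
Whatever the verdict, once $\#$ is read, perform $\pop_2$ until the marker is on top, and remove the marker.

The automaton works in rounds $n=1,2,\ldots$
In round $n$, for $m=n,n-1,\ldots,1$, it reads blocks until it finds one in $K_m$.
It visits an accepting state at the end of each round.
The counters are easy to maintain: a round starts by copying $[n]$, the counter $m$ is decreased by $\pop_1$, and from $[n][0]$ one $\pop_2$ and one push lead to $[n+1]$.

Every silent phase is finite, so the whole input is read.
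If the input is in $W$, every search succeeds and every round ends.
Conversely, if every round ends, then for each $m$, every round $n\ge m$ consumes a block of $K_m$.
The input is then in $W$.
\end{proof}

\paragraph{Wrap-up.}
Lemmas~\ref{lem:halts}, \ref{lem:memory} and~\ref{lem:automaton} together prove Theorem~\ref{thm:buchi}.

\section{From Post's problem to regular trees and words}\label{sec:schemes}
We now prove Theorem~\ref{thm:schemes}.
Throughout the section, $a$ and $b$ are terminals of the same arity $k$, with $k=2$ for trees and $k=1$ for words.

\paragraph{Proof ideas.}
We build a tree in stages.
Stage $n$ uses two finite pieces $A_n$ and $B_n$ of the same shape, and the pieces of the next stage are assembled from copies of these two.
Once the two pieces coincide, the way in which they are assembled no longer matters, and the rest of the tree repeats a single piece.
We arrange that $A_{n+1}=B_{n+1}$ exactly when $A_n=B_n$ or there is a solution of length $n$.
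For this, we express a disjunction of many equalities as a single equality of terms.

\paragraph{Patterns.}
A \emph{pattern} is a finite term over $a$, $b$ and variables $x_1,\ldots,x_k$ that contains each variable and is not itself a variable.
We identify $a$ and $b$ with the patterns $a(x_1,\ldots,x_k)$ and $b(x_1,\ldots,x_k)$.
For $k=1$, patterns are just non-empty words.
We write $A(s_1,\ldots,s_k)$ for the result of substituting $s_i$ for $x_i$ in $A$, and $A\ang{s}$ for $A(s,\ldots,s)$.

For a finite term $u$ and patterns $A,B$, the term $u[A,B]$ is obtained by replacing $a$ with $A$ and $b$ with $B$.
Formally, $x_i[A,B]=x_i$ and
\[a(u_1,\ldots,u_k)[A,B]=A(u_1[A,B],\ldots,u_k[A,B]),\]
and likewise for $b$ and $B$.
Two terms are \emph{similar} if they become equal when every $b$ is renamed $a$.

\begin{lemma}\label{lem:subst}
Let $A,B$ be similar patterns and let $u,v$ be similar finite terms.
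Then $u[A,B]$ and $v[A,B]$ are similar.
If $A\neq B$ and $u\neq v$, they are distinct.
\end{lemma}
\begin{proof}
Similarity is immediate by induction on $u$.
We prove the second claim by induction too.
Being similar and distinct, $u$ and $v$ are not variables.
If their root labels differ, one image starts with $A$ and the other with $B$.
These two patterns carry different labels at some common node.
If the root labels agree, then $u$ and $v$ have distinct $i$-th children for some $i$.
The images of these children are distinct by induction.
They are substituted for $x_i$ in the same pattern, and $x_i$ occurs in that pattern.
\end{proof}

\paragraph{Chaining equality tests.}
Let $(u_n,v_n)_{n\ge1}$ be a sequence of pairs of similar patterns.
Define patterns $A_1=a$, $B_1=b$, and
\begin{equation}\label{eq:AB}
A_{n+1}=A_n\ang{u_n[A_n,B_n]},\qquad B_{n+1}=A_n\ang{v_n[A_n,B_n]}.
\end{equation}
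Since no pattern is a variable, there is a unique sequence of infinite trees with
\begin{equation}\label{eq:t}
t_n=A_n\ang{B_n\ang{t_{n+1}}}\qquad(n\ge1).
\end{equation}

\begin{lemma}[Chaining]\label{lem:chain}
The tree $t_1$ is regular if and only if $u_n=v_n$ for some $n$.
\end{lemma}
\begin{proof}
Suppose that $u_n=v_n$, and let $A=A_{n+1}=B_{n+1}$.
Let $s$ be the unique tree with $s=A\ang{s}$.
Every subtree of $s$ has the form $A'\ang{s}$ for a subterm $A'$ of $A$, so $s$ is regular.

We claim that $A_j\ang{s}=B_j\ang{s}=s$ for all $j>n$.
This holds for $j=n+1$.
If it holds for $j$, then $u[A_j,B_j]\ang{s}=s$ for every finite term $u$, by induction on $u$.
By~\eqref{eq:AB}, it then holds for $j+1$.
The constant sequence $s$ thus satisfies~\eqref{eq:t} from index $n+1$ on, and uniqueness gives $t_{n+1}=s$.
The tree $t_1$ is a finite term with $s$ at its leaves, so it is regular.

Suppose now that $u_n\neq v_n$ for all $n$.
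By Lemma~\ref{lem:subst} and induction, $A_n$ and $B_n$ are similar and distinct for all $n$.
By~\eqref{eq:AB}, the variables of $A_n$ lie at depth at least $n$.
Consider the following two subtrees of $t_1$:
\[A_{n+1}\ang{B_{n+1}\ang{t_{n+2}}}\qquad\text{and}\qquad B_{n+1}\ang{t_{n+2}}.\]
They are distinct, because $A_{n+1}$ and $B_{n+1}$ carry different labels at some common node.
Both start with $A_n$, so they agree on all nodes of depth less than $n$.
In a finite set of trees, any two distinct members differ within some fixed depth.
As $n$ is arbitrary, $t_1$ has infinitely many distinct subtrees.
\end{proof}

\begin{example}
Let $k=1$.
If $(u_n,v_n)=(a,b)$ for all $n$, then $A_{n+1}=A_nA_n$ and $B_{n+1}=A_nB_n$.
We get $t_1=ab\,a^3b\,a^7b\,a^{15}b\cdots$.
If we change only the second pair, to $(b,b)$, then $A_3=B_3=a^3b$ and $t_1=ab\,(a^3b)^\omega$.
\end{example}

\paragraph{Disjunctions of equalities.}
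Fix an instance $f,g$ of Post's problem, with $I=\{1,\ldots,r\}$.
After recoding, we may assume that $f$ and $g$ take values in $\{00,01\}^*$.
For $w\in I^*$, let
\[p_0(w)=f(w)\,11\,g(w)\,11,\qquad p_1(w)=g(w)\,11\,f(w)\,11.\]
These words have the same length.
Cut them into pairs of letters and look at the first pair $11$: this shows that $p_0(w)=p_1(w)$ if and only if $f(w)=g(w)$.

For a non-empty word $p=c_1\cdots c_l$ over $\{0,1\}$ and patterns $s_0,s_1$, define the pattern
\[
\mathrm{list}_p(s_0,s_1)=
\begin{cases}
a(s_{c_1},a(s_{c_2},\ldots a(s_{c_l},s_0)\ldots))&\text{if }k=2,\\
s_{c_1}s_{c_2}\cdots s_{c_l}&\text{if }k=1.
\end{cases}
\]
Let $\varphi_w$ map the pair $(s_0,s_1)$ to the pair $\bigl(\mathrm{list}_{p_0(w)}(s_0,s_1),\ \mathrm{list}_{p_1(w)}(s_0,s_1)\bigr)$.

\begin{lemma}[Disjunction]\label{lem:or}
If $s_0$ and $s_1$ are similar patterns, then so are the two components of $\varphi_w(s_0,s_1)$.
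These components are equal if and only if $s_0=s_1$ or $f(w)=g(w)$.
\end{lemma}
\begin{proof}
The two lists have the same number of entries, and all entries are similar.
Hence the lists are similar, and they are equal exactly when they are equal entry by entry.
If $s_0=s_1$, this always holds.
If $s_0\ne s_1$, it holds exactly when $p_0(w)=p_1(w)$.
\end{proof}

Define maps on pairs of patterns by
\begin{equation}\label{eq:Phi}
\Phi_{0,w}=\varphi_w,\qquad \Phi_{n+1,w}=\Phi_{n,rw}\circ\cdots\circ\Phi_{n,2w}\circ\Phi_{n,1w},
\end{equation}
where $iw$ is the word $w$ preceded by the letter $i$.
Then $\Phi_{n,w}$ is a composition of all the maps $\varphi_{w'w}$ with $w'\in I^n$.
From now on, we take
\[(u_n,v_n)=\Phi_{n,\varepsilon}(a,b)\qquad(n\ge1).\]
By Lemma~\ref{lem:or}, these patterns are similar, and they are equal exactly when the instance has a solution of length $n$.
Lemma~\ref{lem:chain} now gives the following.

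\begin{proposition}\label{prop:pcp}
For $k=1$ and for $k=2$, the tree $t_1$ is regular if and only if the instance has a solution.
\end{proposition}

It remains to generate $t_1$.
In both schemes below, the two components of the maps $\Phi_{n,w}$ are passed along as two parameters $E^0,E^1$, with $w$ given through their arguments.
We abbreviate the list $E^0\,E^1$ by $\bar E$.
There is one rule for each $e\in\{0,1\}$, each $i\in I$, and each word $p=c_1\cdots c_l$ among $11$, the $f(i)$ and the $g(i)$.
A closed term $A$ \emph{denotes} a pattern if $A\,x_1\cdots x_k$ rewrites to that pattern.

\paragraph{A scheme of order three for the tree.}
Let $k=2$.
The parameters $x_1,x_2,y_0,y_1,z$ have type $o$.
The other parameters have types
\[
A,B:\ \alpha=o\to o\to o,\qquad F,G:\ \kappa=o\to o\to o\to o,
\]
\[
E,E^0,E^1:\ \alpha\to\kappa\to\kappa\to o\to o\to o,
\]
of orders $1$, $1$ and $2$.
The rules are:
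\begin{align*}
\nt{Id}\;y_0\,y_1\,z&\to z\\
\nt{Pre}_p\;A\,F\,y_0\,y_1\,z&\to A\,y_{c_1}\,(\cdots(A\,y_{c_l}\,(F\,y_0\,y_1\,z))\cdots)\\
\nt T^0\,A\,F\,G\,y_0\,y_1&\to F\,y_0\,y_1\,(G\,y_0\,y_1\,y_0)\\
\nt T^1\,A\,F\,G\,y_0\,y_1&\to G\,y_0\,y_1\,(F\,y_0\,y_1\,y_0)\\
\nt N^e_0\,\bar E\,A\,F\,G\,y_0\,y_1&\to y_e\\
\nt N^e_i\,\bar E\,A\,F\,G\,y_0\,y_1&\to E^e\,A\,(\nt{Pre}_{f(i)}\,A\,F)\,(\nt{Pre}_{g(i)}\,A\,G)\\
&\qquad(\nt N^0_{i-1}\,\bar E\,A\,F\,G\,y_0\,y_1)\,(\nt N^1_{i-1}\,\bar E\,A\,F\,G\,y_0\,y_1)\\
\nt{Dg}\;A\,z&\to A\,z\,z\\
\nt{Nx}\;E\,A\,B\,x_1\,x_2&\to\nt{Dg}\,A\,\bigl(E\,A\,(\nt{Pre}_{11}\,A\,\nt{Id})\,(\nt{Pre}_{11}\,A\,\nt{Id})\,(A\,x_1\,x_2)\,(B\,x_1\,x_2)\bigr)\\
\nt M\,\bar E\,A\,B&\to\nt{Dg}\,A\,\bigl(\nt{Dg}\,B\,\bigl(\nt M\,(\nt N^0_r\bar E)\,(\nt N^1_r\bar E)\,(\nt{Nx}\,E^0A\,B)\,(\nt{Nx}\,E^1A\,B)\bigr)\bigr)\\
\nt S&\to\nt M\,(\nt N^0_r\,\nt T^0\,\nt T^1)\,(\nt N^1_r\,\nt T^0\,\nt T^1)\,a\,b.
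\end{align*}

\begin{lemma}\label{lem:order3}
This scheme is safe, has order $3$, and generates $t_1$ for $k=2$.
\end{lemma}
\begin{proof}
Parameters are listed by non-increasing order, and their largest order is $2$.
So the types are homogeneous and the scheme has order $3$.
Arguments that are single parameters or closed terms cannot violate safety.
The other arguments of positive order are $\nt N^e_r\bar E$, of order $2$, and the terms headed by $\nt{Pre}_p$ or $\nt{Nx}$, of order $1$.
The former contain only parameters of order $2$, and the latter contain no parameter of order $0$.
The scheme is thus safe.

Let $A$ be a closed term denoting a pattern, which we also call $A$.
Define $\varphi^A_w$ and $\Phi^A_{n,w}$ like $\varphi_w$ and $\Phi_{n,w}$, using $A$ in place of $a$ in the definition of $\mathrm{list}_p$.
The operation $[A,B]$ turns a list built with $a$ into the list built with $A$ from the images of its entries.
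Therefore, for every pattern $B$,
\begin{equation}\label{eq:commute}
\Phi^A_{n,\varepsilon}(A,B)=\bigl(u_n[A,B],\,v_n[A,B]\bigr).
\end{equation}
Define closed terms
\[
F_\varepsilon=G_\varepsilon=\nt{Pre}_{11}\,A\,\nt{Id},\qquad
F_{iw}=\nt{Pre}_{f(i)}\,A\,F_w,\qquad G_{iw}=\nt{Pre}_{g(i)}\,A\,G_w,
\]
and let $E^e_0=\nt T^e$ and $E^e_{n+1}=\nt N^e_r\,E^0_n\,E^1_n$.
By induction on $w$, the term $F_w\,y_0\,y_1\,z$ rewrites to $A(y_{c_1},\ldots A(y_{c_l},z)\ldots)$, where $c_1\cdots c_l=f(w)11$.
The same holds for $G_w$ and $g(w)11$.

We claim that, for all $n$, $w$ and patterns $s_0,s_1$,
\begin{equation}\label{eq:claim}
E^e_n\,A\,F_w\,G_w\,s_0\,s_1\quad\text{rewrites to component $e$ of }\ \Phi^A_{n,w}(s_0,s_1).
\end{equation}
For $n=0$, this follows from the rules for $\nt T^0$ and $\nt T^1$.
Assume it for $n$.
By induction on $i$, the term $\nt N^e_i\,E^0_n\,E^1_n\,A\,F_w\,G_w\,s_0\,s_1$ rewrites to component $e$ of $(\Phi^A_{n,iw}\circ\cdots\circ\Phi^A_{n,1w})(s_0,s_1)$.
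For $i=r$, this is the claim for $n+1$, by~\eqref{eq:Phi}.

Now let $A$ and $B$ denote $A_n$ and $B_n$.
By~\eqref{eq:claim}, \eqref{eq:commute} and~\eqref{eq:AB}, the terms $A'=\nt{Nx}\,E^0_n\,A\,B$ and $B'=\nt{Nx}\,E^1_n\,A\,B$ denote $A_{n+1}$ and $B_{n+1}$.
Moreover, $\nt M\,E^0_n\,E^1_n\,A\,B$ rewrites to $A_n\ang{B_n\ang{\nt M\,E^0_{n+1}\,E^1_{n+1}\,A'\,B'}}$, which matches~\eqref{eq:t}.
Since $\nt S$ rewrites to $\nt M\,E^0_1\,E^1_1\,a\,b$, the scheme generates $t_1$.
\end{proof}

\paragraph{A scheme of order four for the word.}
Let $k=1$ and $\iota=o\to o$.
Now $z$ has type $o$, and
\[
A,B,Y_0,Y_1:\ \iota,\qquad F,G:\ \kappa=\iota\to\iota\to\iota,\qquad E,E^0,E^1:\ \kappa\to\kappa\to\iota\to\iota\to\iota,
\]
with orders $1$, $2$ and $3$.
The rules are:
\begin{align*}
\nt{Id}\;Y_0\,Y_1\,z&\to z\\
\nt{Pre}_p\;F\,Y_0\,Y_1\,z&\to Y_{c_1}(\cdots(Y_{c_l}(F\,Y_0\,Y_1\,z))\cdots)\\
\nt T^0\,F\,G\,Y_0\,Y_1\,z&\to F\,Y_0\,Y_1\,(G\,Y_0\,Y_1\,z)\\
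\nt T^1\,F\,G\,Y_0\,Y_1\,z&\to G\,Y_0\,Y_1\,(F\,Y_0\,Y_1\,z)\\
\nt N^e_0\,\bar E\,F\,G\,Y_0\,Y_1\,z&\to Y_e\,z\\
\nt N^e_i\,\bar E\,F\,G\,Y_0\,Y_1\,z&\to E^e\,(\nt{Pre}_{f(i)}\,F)\,(\nt{Pre}_{g(i)}\,G)\\
&\qquad(\nt N^0_{i-1}\,\bar E\,F\,G\,Y_0\,Y_1)\,(\nt N^1_{i-1}\,\bar E\,F\,G\,Y_0\,Y_1)\,z\\
\nt{Nx}\;E\,A\,B\,z&\to A\,\bigl(E\,(\nt{Pre}_{11}\,\nt{Id})\,(\nt{Pre}_{11}\,\nt{Id})\,A\,B\,z\bigr)\\
\nt M\,\bar E\,A\,B&\to A\,\bigl(B\,\bigl(\nt M\,(\nt N^0_r\bar E)\,(\nt N^1_r\bar E)\,(\nt{Nx}\,E^0A\,B)\,(\nt{Nx}\,E^1A\,B)\bigr)\bigr)\\
\nt S&\to\nt M\,(\nt N^0_r\,\nt T^0\,\nt T^1)\,(\nt N^1_r\,\nt T^0\,\nt T^1)\,a\,b.
\end{align*}

\begin{lemma}\label{lem:order4}
This scheme is safe, has order $4$, and generates $t_1$ for $k=1$.
\end{lemma}
\begin{proof}
The types are homogeneous and the largest order of a parameter is $3$.
Arguments of order $3$ contain no parameters other than $E^0,E^1$.
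Those of order $2$ contain no parameters other than $F,G$.
Those of order $1$ do not contain $z$.
So the scheme is safe and has order $4$.

Define $E^e_n$ as before.
Let $F_\varepsilon=G_\varepsilon=\nt{Pre}_{11}\,\nt{Id}$, $F_{iw}=\nt{Pre}_{f(i)}F_w$ and $G_{iw}=\nt{Pre}_{g(i)}G_w$.
Let $Y_0,Y_1$ be closed terms denoting words $s_0,s_1$.
Then $F_w\,Y_0\,Y_1$ denotes $\mathrm{list}_{f(w)11}(s_0,s_1)$, and $G_w\,Y_0\,Y_1$ denotes $\mathrm{list}_{g(w)11}(s_0,s_1)$.
Hence $\nt T^e\,F_w\,G_w\,Y_0\,Y_1$ denotes component $e$ of $\varphi_w(s_0,s_1)$.
The induction on $n$ and $i$ used for~\eqref{eq:claim} shows that $E^e_n\,F_w\,G_w\,Y_0\,Y_1$ denotes component $e$ of $\Phi_{n,w}(s_0,s_1)$.

On words, the operation $[A,B]$ is a morphism, so $\Phi_{n,\varepsilon}(A,B)=(u_n[A,B],v_n[A,B])$.
The rules for $\nt{Nx}$ and $\nt M$ therefore implement~\eqref{eq:AB} and~\eqref{eq:t}, and $\nt S$ starts them at $n=1$.
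\end{proof}

Theorem~\ref{thm:schemes} follows from Proposition~\ref{prop:pcp} and Lemmas~\ref{lem:order3} and~\ref{lem:order4}.

\section{Applications to the intermediate orders}\label{sec:applications}
The schemes above spend their highest order on enumerating candidate solutions.
With one order less, we can still chain equality tests on numbers that are updated linearly.
Recall that the \emph{Skolem problem} asks whether a given linear recurrence sequence over the integers has a zero term.
Its decidability is a long-standing question~\cite{OW12}.

\subsection{Finite words at order two}
An \emph{additive machine} has finitely many states, an initial configuration $(q_0,\rho_0)$ with $\rho_0\in\IN^d$, and finitely many transitions $\delta=(q,i,j,H,q')$.
Here $1\le i,j\le d$, and $H$ is a $d\times d$ matrix over $\IN$.
The transition is enabled in $(q,\rho)$ if its \emph{guard} $\rho(i)\neq\rho(j)$ holds, and it then leads to $(q',H\rho)$.
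The machine \emph{terminates} if it has no infinite run from its initial configuration.
We may assume that every state has an outgoing transition, by adding transitions with $i=j$.

\begin{proposition}\label{prop:additive}
From an additive machine, one can construct by a primitive recursive procedure a safe scheme of order $2$ whose tree is regular if and only if the machine terminates.
\end{proposition}
\begin{proof}
We use unary terminals $a,b$ and a binary terminal $m$.
The parameters are $y,z:o$, $A,B:o\to o$, and $R_1,\ldots,R_d:o\to o\to o$.
We abbreviate the last list by $\bar R$.
A number $n$ is represented by the function that maps $y,z$ to $m(y,\ldots m(y,z)\ldots)$, with $n$ symbols $m$.
The rules are:
\begin{align*}
\nt D\,z&\to m\,z\,(\nt D\,z)\\
\nt{Num}_i\;y\,z&\to m\,y\,(\cdots(m\,y\,z)\cdots)&&\text{with $\rho_0(i)$ symbols $m$}\\
\nt{Lin}_{H,i}\;\bar R\,y\,z&\to R_{j_1}\,y\,(\cdots(R_{j_h}\,y\,z)\cdots)&&\text{each $j$ occurring $H_{ij}$ times}\\
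\nt{Nx}\;R\,A\,B\,z&\to A\,\bigl(R\,(A\,z)\,(m\,(B\,z)\,(\nt D\,(A\,z)))\bigr)\\
\nt M_q\,\bar R\,A\,B&\to A\,\bigl(m\,s_{\delta_1}(\cdots(m\,s_{\delta_l}\,(\nt D\,s_{\delta_1}))\cdots)\bigr)\\
\nt S&\to\nt M_{q_0}\,\nt{Num}_1\cdots\nt{Num}_d\;a\,b.
\end{align*}
Here $R$ has the same type as the $R_i$, and $\delta_1,\ldots,\delta_l$ are the transitions leaving $q$.
For $\delta=(q,i,j,H,q')$,
\[s_\delta=\nt M_{q'}\,(\nt{Lin}_{H,1}\bar R)\cdots(\nt{Lin}_{H,d}\bar R)\,(\nt{Nx}\,R_i\,A\,B)\,(\nt{Nx}\,R_j\,A\,B).\]
No argument of order $1$ contains $y$ or $z$, so the scheme is safe and has order $2$.

Let $C_n(x,y)$ be the infinite comb $m(z_0,m(z_1,\ldots))$ in which $z_n=y$ and all other $z_i$ equal $x$.
The key property is that $C_n(x,x)$ does not depend on $n$.
We call it $D(x)$.

A \emph{path} $\pi$ is a finite sequence of consecutive transitions from $q_0$, with guards ignored.
It determines a vector $\rho_\pi$ and a call to some $\nt M_q$.
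Let $t_\pi$ be the subtree generated by this call.
Let $A_\pi(z)$ and $B_\pi(z)$ be the possibly infinite terms generated by its last two arguments.
We have $A_\varepsilon(z)=a(z)$ and $B_\varepsilon(z)=b(z)$.
For $\delta$ as above, the rules give
\begin{align}
A_{\pi\delta}(z)&=A_\pi\bigl(C_{\rho_\pi(i)}(A_\pi(z),B_\pi(z))\bigr),\notag\\
B_{\pi\delta}(z)&=A_\pi\bigl(C_{\rho_\pi(j)}(A_\pi(z),B_\pi(z))\bigr),\label{eq:ABpi}\\
t_\pi&=A_\pi\bigl(m(t_{\pi\delta_1},\ldots m(t_{\pi\delta_l},D(t_{\pi\delta_1}))\ldots)\bigr).\label{eq:tpi}
\end{align}
Substitution preserves regularity of terms.
By induction, $A_\pi(z)$ and $B_\pi(z)$ are thus regular, contain $z$, and contain it only at depths greater than $|\pi|$.

Suppose that the machine has an infinite run.
If all guards hold along $\pi$, then $A_\pi(s)\ne B_\pi(s)$ for every tree $s$.
This follows by induction from~\eqref{eq:ABpi}, since $C_n(x,y)\neq C_{n'}(x,y)$ when $x\ne y$ and $n\ne n'$.
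These two trees agree on all nodes of depth less than $|\pi|$.
Moreover, for any next transition $\delta$, the tree $t_{\pi\delta}$ has the form $A_{\pi\delta}(s)$, and so has $A_\pi(s)$ and $B_\pi(s)$ as subtrees.
Since $|\pi|$ can be arbitrarily large, $t_\varepsilon$ is not regular.

Suppose now that the machine terminates.
Let $\pi$ be a path whose last guard fails, so that $A_\pi=B_\pi$.
Let $s$ be the unique tree with $s=A_\pi(D(s))$.
Its subtrees are obtained by substituting $s$ into subterms of $A_\pi(D(z))$, so $s$ is regular.
Whenever $A_\sigma=B_\sigma$, equation~\eqref{eq:ABpi} gives
\[A_{\sigma\delta}(z)=B_{\sigma\delta}(z)=A_\sigma(D(A_\sigma(z))).\]
By induction, every extension $\sigma$ of $\pi$ satisfies $A_\sigma=B_\sigma$ and $A_\sigma(D(s))=s$.
The constant family $s$ therefore solves the equations~\eqref{eq:tpi} for the extensions of $\pi$.
These equations have a unique solution, because unknowns occur only below terminals.
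Hence $t_\pi=s$ is regular.
By K\"onig's lemma, only finitely many paths satisfy all their guards.
Applying~\eqref{eq:tpi} to them, from the longest to the shortest, shows that $t_\varepsilon$ is regular.
\end{proof}

\begin{theorem}\label{thm:order2}
The Skolem problem reduces to regularity for safe schemes of order $2$, and to regularity for $2$-DPDAs on finite words.
Neither regularity problem is primitive recursive.
\end{theorem}
\begin{proof}
The tree of Proposition~\ref{prop:additive} is regular if and only if its finite paths from the root, written as sequences of pairs (label, direction), form a regular language.
By Fact~\ref{fact:knu}, a $2$-DPDA recognizes this language.
It suffices to prove both lower bounds for termination of additive machines.

An integer linear recurrence sequence is the first coordinate of $M^nv$, for an integer matrix $M$ and an integer vector $v$.
Write $M=M^+-M^-$ and $v=v^+-v^-$ with entries in $\IN$.
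Start from $(v^+,v^-)$ and iterate
\[(x,y)\mapsto(M^+x+M^-y,\ M^-x+M^+y).\]
After $n$ steps, $x-y=M^nv$.
The machine with this single transition and the guard $x(1)\neq y(1)$ terminates if and only if the sequence has a zero.

Next, consider nondeterministic counter machines that can increment a counter, decrement a positive counter, or reset a counter to zero.
Their termination problem is not primitive recursive~\cite{Sch10}.
Represent each counter as the difference of two registers $c^+$ and $c^-$, and keep two constant registers with values $0$ and $1$.
An increment adds $1$ to $c^+$.
A decrement has guard $c^+\neq c^-$ and adds $1$ to $c^-$.
A reset sets both registers to $0$.
Increments and resets have the guard $0\neq1$.
This additive machine has the same runs as the counter machine.
\end{proof}

\subsection{Infinite words at order three}

\begin{theorem}\label{thm:order3words}
The Skolem problem reduces to ultimate periodicity for infinite words generated by safe schemes of order $3$, and to regularity for $3$-DPDAs over one letter.
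\end{theorem}
\begin{proof}
As above, after reordering coordinates, we must decide whether some vector $\rho_n=H^{n-1}\rho_1\in\IN^d$ satisfies $\rho_n(1)=\rho_n(2)$.
Apply Lemma~\ref{lem:chain} with $k=1$ and
\[u_n=a^{\rho_n(1)}\,b\,a^{\rho_n(2)},\qquad v_n=a^{\rho_n(2)}\,b\,a^{\rho_n(1)}.\]
These words are similar, and they are equal exactly when $\rho_n(1)=\rho_n(2)$.
Represent a number $n$ by the function of type $\iota\to\iota$ that maps $A$ to its $n$-th iterate.
With parameters $R,R',R_1,\ldots,R_d$ of this type, take the rules
\begin{align*}
\nt{Num}_i\;A\,z&\to A(\cdots(A\,z)\cdots)\qquad\text{with $\rho_1(i)$ symbols $A$}\\
\nt{Lin}_i\;\bar R\,A\,z&\to R_{j_1}A\,(\cdots(R_{j_h}A\,z)\cdots)\qquad\text{each $j$ occurring $H_{ij}$ times}\\
\nt{Nx}\;R\,R'A\,B\,z&\to A\,(R\,A\,(B\,(R'A\,z)))\\
\nt M\,\bar R\,A\,B&\to A\,\bigl(B\,\bigl(\nt M\,(\nt{Lin}_1\bar R)\cdots(\nt{Lin}_d\bar R)\,(\nt{Nx}\,R_1R_2\,A\,B)\,(\nt{Nx}\,R_2R_1\,A\,B)\bigr)\bigr)\\
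\nt S&\to\nt M\;\nt{Num}_1\cdots\nt{Num}_d\;a\,b.
\end{align*}
Arguments of order $2$ contain only the parameters $R_i$, and arguments of order $1$ do not contain $z$.
The scheme is thus safe and has order $3$.
In the $n$-th call to $\nt M$, the list $\bar R$ represents $\rho_n$, and $A,B$ denote the words $A_n,B_n$ of~\eqref{eq:AB}.
So the scheme generates $t_1$.
The claim on automata follows as in the proof of Theorem~\ref{thm:regularity}.
\end{proof}

\section{Conclusion}
For a winning condition given by a deterministic higher-order pushdown automaton, one can find the winner on any finite arena, but one cannot decide chromatic-finite-memory determinacy.
This already happens at order two with B\"uchi acceptance.
Likewise, Stearns's regularity test has no analogue from order three on, and the periodicity test for morphic words has none from order four on.

We have not determined whether regularity on finite words is decidable at order two, nor whether ultimate periodicity is decidable at order three.
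By Theorems~\ref{thm:order2} and~\ref{thm:order3words}, an algorithm for either would decide the Skolem problem.
It would also be useful to find syntactic restrictions on higher-order specifications under which finite-memory determinacy becomes decidable.

\begin{thebibliography}{99}
\small
\bibitem{BPS61} Y.~Bar-Hillel, M.~Perles, and E.~Shamir. On formal properties of simple phrase structure grammars. \emph{Zeitschrift f\"ur Phonetik, Sprachwissenschaft und Kommunikationsforschung} 14, 1961.
\bibitem{BGHH17} S.~B\"ohm, S.~G\"oller, S.~Halfon, and P.~Hofman. On B\"uchi one-counter automata. \emph{STACS}, 2017.
\bibitem{BLORV22} P.~Bouyer, S.~Le~Roux, Y.~Oualhadj, M.~Randour, and P.~Vandenhove. Games where you can play optimally with arena-independent finite memory. \emph{Logical Methods in Computer Science} 18(1), 2022.
\bibitem{BRV23} P.~Bouyer, M.~Randour, and P.~Vandenhove. Characterizing omega-regularity through finite-memory determinacy of games on infinite graphs. \emph{TheoretiCS} 2, 2023. arXiv:2110.01276.
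\bibitem{BC10} L.~Braud and A.~Carayol. Linear orders in the pushdown hierarchy. \emph{ICALP}, 2010.
\bibitem{BG12} C.~Broadbent and S.~G\"oller. On bisimilarity of higher-order pushdown automata: undecidability at order two. \emph{FSTTCS}, 2012.
\bibitem{BL69} J.~R.~B\"uchi and L.~H.~Landweber. Solving sequential conditions by finite-state strategies. \emph{Transactions of the AMS} 138, 1969.
\bibitem{Cac03} T.~Cachat. Higher order pushdown automata, the Caucal hierarchy of graphs and parity games. \emph{ICALP}, 2003.
\bibitem{CW03} A.~Carayol and S.~W\"ohrle. The Caucal hierarchy of infinite graphs in terms of logic and higher-order pushdown automata. \emph{FSTTCS}, 2003.
\bibitem{CO25} A.~Casares and P.~Ohlmann. The memory of $\omega$-regular and $\mathrm{BC}(\Sigma^0_2)$ objectives. arXiv:2502.05840, 2025.
\bibitem{CG78} R.~S.~Cohen and A.~Y.~Gold. $\omega$-computations on deterministic pushdown machines. \emph{Journal of Computer and System Sciences} 16, 1978.
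\bibitem{Con87} J.~H.~Conway. FRACTRAN: a simple universal programming language for arithmetic. In \emph{Open Problems in Communication and Computation}, Springer, 1987.
\bibitem{Dam82} W.~Damm. The IO- and OI-hierarchies. \emph{Theoretical Computer Science} 20, 1982.
\bibitem{Dur13} F.~Durand. Decidability of the HD0L ultimate periodicity problem. \emph{RAIRO -- Theoretical Informatics and Applications} 47, 2013.
\bibitem{Har67} J.~Hartmanis. Context-free languages and Turing machine computations. \emph{Proceedings of Symposia in Applied Mathematics} 19, 1967.
\bibitem{Jan20} P.~Jan\v{c}ar. Deciding semantic finiteness of pushdown processes and first-order grammars w.r.t.\ bisimulation equivalence. \emph{Journal of Computer and System Sciences} 109, 2020. arXiv:1305.0516.
\bibitem{KNU02} T.~Knapik, D.~Niwi\'nski, and P.~Urzyczyn. Higher-order pushdown trees are easy. \emph{FoSSaCS}, 2002.
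\bibitem{LR12} C.~L\"oding and S.~Repke. Regularity problems for weak pushdown $\omega$-automata and games. \emph{MFCS}, 2012.
\bibitem{Mas76} A.~N.~Maslov. Multilevel stack automata. \emph{Problems of Information Transmission} 12, 1976.
\bibitem{Mit11} I.~Mitrofanov. A proof for the decidability of HD0L ultimate periodicity. arXiv:1110.4780, 2011.
\bibitem{OW12} J.~Ouaknine and J.~Worrell. Decision problems for linear recurrence sequences. \emph{Reachability Problems}, 2012.
\bibitem{Pos46} E.~L.~Post. A variant of a recursively unsolvable problem. \emph{Bulletin of the AMS} 52, 1946.
\bibitem{Sch10} Ph.~Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. \emph{MFCS}, 2010.
\bibitem{Ste67} R.~E.~Stearns. A regularity test for pushdown machines. \emph{Information and Control} 11, 1967.
\bibitem{Val75} L.~G.~Valiant. Regularity and related problems for deterministic pushdown automata. \emph{Journal of the ACM} 22, 1975.
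\bibitem{Zie98} W.~Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. \emph{Theoretical Computer Science} 200, 1998.
\end{thebibliography}
\end{document}
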